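\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{A Sharp Uniqueness Threshold for Risk-Sensitive Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniqueness of smooth solutions for risk-sensitive mean field games on the torus, with constant volatility and Lasry-Lions monotone couplings. For quadratic control cost, we find the exact size of the oscillation of the state costs below which monotonicity guarantees uniqueness. The threshold is determined by a scalar ordinary differential inequality and does not depend on the dimension, the horizon or the initial density. Above it, some smooth nonlocal monotone coupling has two equilibria. For general density-dependent Hamiltonians, we give a uniqueness criterion that contains the matrix condition of Tembine, Zhu and Ba\c{s}ar. With bounded couplings and a risk parameter below a bound independent of the horizon, it covers uniformly convex Hamiltonians of quadratic growth that satisfy the risk-neutral condition of Lions with a margin. The earlier matrix condition fails for every Hamiltonian in this class.
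\end{abstract}

\section{Introduction}

In risk-neutral mean field games, uniqueness of the equilibrium is usually derived from the monotonicity condition of Lasry and Lions \cite{LL}, or from the matrix condition of Lions \cite{Lions} when the Hamiltonian depends on the density. Both arguments use the fact that the Fokker-Planck-Kolmogorov (FPK) equation is the adjoint of the linearized Hamilton-Jacobi-Bellman (HJB) equation.

This duality is lost when the players minimize an exponentiated cost. The HJB equation then gains a quadratic gradient term that has no counterpart in the FPK equation. Tembine, Zhu and Ba\c{s}ar \cite[Theorem 3]{TZB} obtained uniqueness by including this term in the matrix of Lions. Their condition is restrictive. For a quadratic control cost and a coupling $F(m(x))$, it reads $\theta^2|p|^2<4zF'(z)$, where $\theta\neq0$ is the risk parameter, and so it cannot hold for all gradients $p$.

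Later work includes the linear-quadratic case \cite{DT,CH} and monotonicity conditions for systems whose drift is not tied to the Hamiltonian \cite{LS}. Delarue and Lavigne \cite{DL} prove uniqueness for an entropy-penalized robust game. There the population is distributed according to the worst-case measure, so the fixed-point problem differs from that of \cite{TZB}. In the risk-neutral setting, Tran \cite{Tran} and Cirant and Porretta \cite{CP} use estimates on the FPK equation to offset a small lack of convexity or monotonicity, with constants that depend on bounds for the density and the drift.

This paper makes two contributions, both for smooth solutions on the torus with monotone couplings.
\begin{itemize}
\item For quadratic control cost, we identify a number $R^*(\theta)$ such that there is at most one solution whose state costs have total oscillation below $R^*(\theta)$, and we show that no larger number has this property (Theorem~\ref{sharp}). No strict monotonicity and no quantitative bound on derivatives or densities is needed. With risk-sensitivity index $\delta>0$ and volatility $\sigma$, the threshold lies between $\delta$ and $\delta^2/\sigma^2+7\delta$, and it is asymptotic to $\delta^2/\sigma^2$ as $\delta\to\infty$.
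\item For general Hamiltonians, we prove a criterion with a free parameter $\kappa\ge0$, whose case $\kappa=0$ contains the matrix condition of \cite{TZB} (Theorem~\ref{general}). Taking $\kappa>0$ gives uniqueness on all horizons for $|\theta|\le\theta_0$, when the couplings are bounded and the Hamiltonian is uniformly convex, has quadratic growth and satisfies the condition of Lions with a margin (Corollary~\ref{cor}).
\end{itemize}

The proof of Theorem~\ref{sharp} adapts two tools from martingale theory: the Bellman function method of Burkholder \cite{Burk}, and Bourgain's device of simulating independent variables by widely separated frequencies \cite{Bour}. The viewpoint that uniqueness is a monotonicity property of the best response appears in \cite{GM}. Theorem~\ref{general} follows the strategy of \cite{Tran,CP}, with a weighted Hellinger estimate in place of their $L^2$ estimates.

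Section~\ref{setting} describes the model. Section~\ref{quad} treats quadratic control cost and Section~\ref{gen} general Hamiltonians. Section~\ref{illus} gives two examples and Section~\ref{concl} lists open questions. The two longer proofs are in the Appendix. Table~\ref{tab} collects the notation.

\begin{table}[htb]
\caption{Notation}\label{tab}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$\TT^d$ & the torus $\RR^d/\mathbb{Z}^d$, with $\TT=\TT^1$\\
$v$, $m_t$ & value function and population density\\
$H(x,p,z)$ & Hamiltonian; the subscripts $p$, $z$ denote derivatives\\
$f$, $g$ & running and terminal couplings\\
$\theta$, $R^*(\theta)$ & risk parameter and uniqueness threshold\\
$\osc$ & maximum minus minimum over $\TT^d$\\
$S_\tau$ & heat semigroup $e^{\tau\Delta/2}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{The problem setting}\label{setting}

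Fix $d\ge1$, $T>0$, $\theta\in\RR$ and a smooth positive probability density $m_0$ on $\TT^d$. We consider the system
\begin{equation}\tag{RS}
\begin{aligned}
&\partial_tv+\tfrac12\Delta v-H(x,\nabla v,m_t(x))+\tfrac\theta2|\nabla v|^2+f(t,x,m_t)=0,\\
&\partial_tm-\tfrac12\Delta m-\dv\big(mH_p(x,\nabla v,m_t(x))\big)=0,\\
&v(T,x)=g(x,m_T),\qquad m|_{t=0}=m_0.
\end{aligned}
\end{equation}
Here $H$ is $C^2$ on $\TT^d\times\RR^d\times(0,\infty)$. The couplings $f(t,\cdot,m)$ and $g(\cdot,m)$ are continuous functions on $\TT^d$ that may depend on the density $m$ locally or nonlocally. The reduced system of \cite{TZB} is the case where $f=0$ and $g$ is independent of $m$, after changing the sign of $v$ and rescaling.

The basic example is a player with dynamics $dX=u\,dt+\sigma\,dB$ and cost
\begin{equation}\label{cost}
\delta\log\EE\exp\Big[\frac1\delta\Big(g(X_T,m_T)+\int_0^T\big(\tfrac12|u_t|^2+f(t,X_t,m_t)\big)dt\Big)\Big].
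\end{equation}
Multiplying time by $\sigma^2$ and dividing the cost by $\sigma^2$ turns its equilibrium equations \cite{TZB} into (RS) with $H=|p|^2/2$ and $\theta=\sigma^2/\delta$. Negative $\theta$ describes risk-seeking players.

\begin{defi}
A \emph{smooth solution} is a solution of (RS) with $m>0$ and $v,m\in C^{1+\alpha/2,2+\alpha}([0,T]\times\TT^d)$ for some $\alpha\in(0,1)$. Its \emph{spread} is
$$\int_0^T\osc f(t,\cdot,m_t)\,dt+\osc g(\cdot,m_T).$$
The coupling $g$ is \emph{monotone} if $\int(g(x,m)-g(x,\tilde m))(m-\tilde m)\,dx\ge0$ for all positive continuous probability densities $m,\tilde m$. The coupling $f$ is monotone if the same holds for each $t$.
\end{defi}

\section{Quadratic control cost}\label{quad}

In this section $H=|p|^2/2$ and $\theta\ne0$. We write $a=1-\theta$.

\subsection{The threshold}

\begin{defi}
A \emph{profile} on a compact interval is a $C^2$ function $y$ such that
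\begin{equation}\label{profile}
0<y\le1,\qquad 2y\,\big(y''-(1+\theta)y'\big)\ge(2y'-\theta)^2 .
\end{equation}
We denote by $R^*(\theta)$ the supremum of the lengths of the intervals that carry a profile.
\end{defi}

Restrictions and translates of profiles are profiles. Hence $[0,R]$ carries one whenever $0<R<R^*(\theta)$.

\begin{prop}\label{size}
For every $\theta\neq0$,
$$\max\Big\{\frac1{|\theta|},\frac{|1-3\theta|}{4\theta^2}\Big\}\le R^*(\theta)\le\frac1{\theta^2}+\frac7{|\theta|}.$$
Moreover, $\theta^2R^*(\theta)\to1$ as $\theta\to0$.
\end{prop}

\begin{proof}
Let $c=1/\theta-3$ and solve $s'=2+cs+2s^2$ with $s(0)=0$. Since $s$ is increasing, $Y(x)=\frac12+\frac12\int_0^xs$ is at least $\frac12$. Therefore
$$Y\big(s'-(1+1/\theta)s\big)=2Y(1-s)^2\ge(1-s)^2,$$
which says that $y(V)=Y(\theta V)$ is a profile wherever $Y\le1$.

If $|c|\ge4$, the polynomial $2+cs+2s^2$ has a real root of modulus at most $4/|c|$. Then $|s|\le4/|c|$ on a half-line starting at $0$, and $Y\le1$ on an interval of length $|c|/4$. If $|c|<4$, then $|s|\le\tan2|x|$ on one side of $0$, so $Y\le\frac12-\frac14\log\cos1.4<1$ there for $|x|\le0.7$. On the other side $s'\le2(1+|s|)^2$, which gives $|s|\le3/2$ and $Y<1$ for $|x|\le0.3$. In both cases $Y\le1$ on an interval of length $\max\{1,|c|/4\}$. This is the lower bound.

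Now let $y$ be a profile on $[0,R]$ with $R>2/|\theta|$. By (\ref{profile}),
$$\big[(y^2)'-y^2-\theta(y^2-4y)\big]'\ge\theta^2.$$
By the mean value theorem, within distance $1/|\theta|$ of each endpoint there is a point where $|(y^2)'|\le|\theta|$. Integrating between these two points gives $\theta^2(R-2/|\theta|)\le1+5|\theta|$, which is the upper bound.

Finally, fix $\varepsilon\in(0,1)$ and take $y=(1-bV)^{1/2}$ with $b=(1+\varepsilon)\theta^2$. The differential inequality becomes $(1+\theta)b-b^2/(2y^2)\ge(b/y+\theta)^2$. For small $|\theta|$ it holds wherever $y\ge\varepsilon$. Thus $\liminf_{\theta\to0}\theta^2R^*(\theta)\ge1-\varepsilon$.
\end{proof}

\subsection{Variation of the best response}

Let $F_\lambda\in C^{\alpha/2,\alpha}$ and $g_\lambda\in C^{2+\alpha}$ be affine in a real parameter $\lambda$, and consider
\begin{equation}\label{hjb}
\partial_tv_\lambda+\tfrac12\Delta v_\lambda-\tfrac a2|\nabla v_\lambda|^2+F_\lambda=0,\qquad v_\lambda(T)=g_\lambda .
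\end{equation}
This equation is linear if $a=0$. Otherwise $Z=e^{-av_\lambda}$ solves the linear equation $\partial_tZ+\frac12\Delta Z=aF_\lambda Z$. By Schauder theory, (\ref{hjb}) has a unique solution in $C^{1+\alpha/2,2+\alpha}$, and it depends smoothly on $\lambda$.

Let $\EE_\lambda$ denote expectation for $dX=-\nabla v_\lambda(t,X)dt+dB$ with $X_0\sim m_0$. With $w=\partial_\lambda v_\lambda$, put
$$p_t=\nabla v_\lambda(t,X_t),\qquad q_t=\nabla w(t,X_t),\qquad N_t=\int_0^tq\cdot dB,$$
$$V_t=v_\lambda(t,X_t)+\int_0^tF_\lambda(s,X_s)ds,\qquad Y_t=w(t,X_t)+\int_0^t\partial_\lambda F_\lambda(s,X_s)ds .$$
The processes $p$ and $q$ are bounded.

\begin{prop}\label{var}
We have
\begin{equation}\label{VY}
dV=p\cdot dB-\tfrac{1+\theta}2|p|^2dt,\qquad dY=q\cdot dB-\theta\,p\cdot q\,dt .
\end{equation}
For every bounded measurable functional $\Phi$ of the path $X$,
\begin{equation}\label{score}
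\frac d{d\lambda}\EE_\lambda\Phi=-\EE_\lambda[\Phi N_T].
\end{equation}
\end{prop}

\begin{proof}
Differentiating (\ref{hjb}) gives $\partial_tw+\frac12\Delta w-a\nabla v_\lambda\cdot\nabla w+\partial_\lambda F_\lambda=0$, and (\ref{VY}) follows from It\^o's formula. The law of $X$ has density $\exp(-\int p\cdot dX-\frac12\int|p|^2dt)$ with respect to Wiener measure started from $m_0$. The $\lambda$-derivative of its logarithm is $-\int q\cdot(dX+p\,dt)=-N_T$.
\end{proof}

\subsection{Uniqueness and its failure}

\begin{thm}\label{sharp}
Let $H=|p|^2/2$ and $\theta\ne0$. The following statements hold for every $d\ge1$, every $T>0$ and every smooth positive initial density.

(i) If $f$ and $g$ are monotone, then (RS) has at most one smooth solution of spread less than $R^*(\theta)$.

(ii) If $R>R^*(\theta)$, then there is a monotone coupling
\begin{equation}\label{gform}
g(x,m)=\xi(x)+\chi\Big(\int\eta\,m\,dx\Big)\eta(x),
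\end{equation}
with $\xi,\eta,\chi$ smooth and $0<g<R$, for which (RS) with $f=0$ has at least two smooth solutions.
\end{thm}

\begin{proof}
Part (ii) is proved in the Appendix. For (i), let $(v_1,m_1)$ and $(v_2,m_2)$ be solutions of spread at most $R<R^*(\theta)$, and let $y$ be a profile on $[0,R]$.

Evaluate $f$ and $g$ along each solution. By (RS), the resulting costs belong to $C^{\alpha/2,\alpha}$ and $C^{2+\alpha}$. Subtract their minima in $x$. This changes neither $\nabla v_i$ nor the integrals in the definition of monotonicity. Let $(F_\lambda,g_\lambda)$, $1\le\lambda\le2$, interpolate linearly between the two pairs of costs. These functions are nonnegative, and $\int_0^T\max_xF_\lambda\,dt+\max g_\lambda\le R$. The maximum principle gives $0\le v_\lambda(t,\cdot)\le\int_t^T\max_xF_\lambda\,ds+\max g_\lambda$. Hence $0\le V_t\le R$.

The path functional $Y_T=\int_0^T(F_2-F_1)(t,X_t)dt+(g_2-g_1)(X_T)$ does not depend on $\lambda$, and monotonicity says that $\EE_2Y_T\ge\EE_1Y_T$. By Proposition~\ref{var},
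$$Q_\lambda:=-\frac d{d\lambda}\EE_\lambda Y_T=\EE_\lambda\int_0^T\big(|q|^2-\theta N\,p\cdot q\big)dt,\qquad\int_1^2Q_\lambda\,d\lambda\le0 .$$
Apply It\^o's formula to $(1-y(V_t))N_t^2$, which vanishes at $t=0$. With $y,y',y''$ evaluated at $V_t$, we obtain
\begin{align*}
Q_\lambda={}&\EE_\lambda\big[(1-y(V_T))N_T^2\big]\\
&+\EE_\lambda\int_0^T\Big(y|q|^2+(2y'-\theta)N\,p\cdot q+\tfrac12\big(y''-(1+\theta)y'\big)N^2|p|^2\Big)dt\\
\ge{}&\EE_\lambda\int_0^Ty\,\Big|q+\frac{2y'-\theta}{2y}Np\Big|^2dt,
\end{align*}
where the last step uses (\ref{profile}). So the last integral vanishes for almost every $\lambda$. For such $\lambda$, the process $N$ solves a linear homogeneous It\^o equation with bounded coefficient and $N_0=0$. Thus $N=0$ and $q=0$.

Since $X_t$ has a positive density, continuity gives $\partial_\lambda\nabla v_\lambda\equiv0$. Therefore $\nabla v_1=\nabla v_2$. The FPK equation now gives $m_1=m_2$, and the HJB equation gives $v_1=v_2$.
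\end{proof}

\section{General Hamiltonians}\label{gen}

When there is a running coupling, the spread may grow with $T$. We now give a criterion that does not involve $T$. In our notation, the matrix condition of \cite[Theorem 3]{TZB}, in the form used in its proof, is that
\begin{equation}\label{tzb}
z\,q\cdot H_{pp}q+\mu\,q\cdot(zH_{pz}+\theta p)-H_z\mu^2>0
\end{equation}
at every $(x,p,z)$, for all $(q,\mu)\ne0$. For $\theta=0$ it is the condition of Lions.

Given $x$ and two points $(p_1,z_1)$, $(p_2,z_2)$, write $H_i=H(x,p_i,z_i)$, $b_i=H_p(x,p_i,z_i)$, and
$$q=p_1-p_2,\qquad\bar p=\tfrac12(p_1+p_2),\qquad\mu=z_1-z_2,\qquad\hat b=b_1-b_2,$$
$$h=(\sqrt{z_1}-\sqrt{z_2})^2,\qquad n=\sqrt{z_1z_2},\qquad\Pi=1+|p_1|^2+|p_2|^2,$$
$$\cD=q\cdot(z_1b_1-z_2b_2)-\mu(H_1-H_2).$$
By the fundamental theorem of calculus, $\cD+\theta\mu\,\bar p\cdot q$ is the average of the left side of (\ref{tzb}) over the segment joining the two points. When comparing two solutions we take $p_i=\nabla v_i$ and $z_i=m_i$.

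We use the following growth condition, in which $M\ge1$ and the bounds hold for all arguments:
\begin{equation}\tag{G$_M$}
\frac{|p|^2}M-M\le H-\frac\theta2|p|^2-f\le M(1+|p|^2),\qquad|H_p|\le M(1+|p|),\qquad|g|\le M .
\end{equation}

\begin{prop}\label{key}
There is a constant $C_*=C_*(M,d)>0$ such that, under (G$_M$), any two smooth solutions of (RS) satisfy
$$\int_0^T\!\!\int h\,\Pi\,dx\,dt\le C_*\int_0^T\!\!\int n|\hat b|^2dx\,dt .$$
\end{prop}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{general}
Let $f$ and $g$ be monotone and let $\kappa\ge0$. If $\kappa>0$, assume (G$_M$). Suppose that, for all $x$, $(p_1,z_1)$ and $(p_2,z_2)$,
\begin{equation}\label{crit}
\cD+\theta\mu\,\bar p\cdot q+\kappa\big(h\,\Pi-C_*n|\hat b|^2\big)\ge0,
\end{equation}
with strict inequality when $\hat b\ne0$. Then (RS) has at most one smooth solution. In particular, (\ref{tzb}) implies the hypothesis with $\kappa=0$.
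\end{thm}

\begin{proof}
For two solutions, integration by parts gives
$$\frac d{dt}\int(v_1-v_2)\mu=-\int(\cD+\theta\mu\,\bar p\cdot q)-\int\big(f(t,x,m_1)-f(t,x,m_2)\big)\mu .$$
The integral $\int(v_1-v_2)\mu$ is zero at $t=0$ and nonnegative at $t=T$. Hence $\int_0^T\!\int(\cD+\theta\mu\,\bar p\cdot q)\le0$. By Proposition~\ref{key}, the left side of (\ref{crit}) also has a nonpositive integral, so $\hat b\equiv0$. The two densities then solve the same linear equation and coincide. It follows that $v_1-v_2$ solves a linear homogeneous parabolic equation with zero terminal value, so it vanishes.
\end{proof}

\begin{cor}\label{cor}
For every $L\ge2$ there is $\theta_0=\theta_0(L,d)>0$ with the following property. Let $f$ and $g$ be monotone, let $|f|$, $|g|$, $|H(x,0,z)|$ and $|H_p(x,0,z)|$ be at most $L$, and suppose that
$$L^{-1}I\preceq H_{pp}\preceq LI,\qquad z\,H_{pz}\otimes H_{pz}\preceq-4(1-1/L)H_zH_{pp}.$$
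If $|\theta|\le\theta_0$, then (RS) has at most one smooth solution, for every $T$ and every $m_0$.
\end{cor}

\begin{proof}
For $|\theta|\le1/(2L)$, condition (G$_M$) holds with $M$ depending only on $L$. Along the segment joining the two points, put $A_1=z\,q\cdot H_{pp}q$ and $A_2=-H_z\mu^2\ge0$. The hypotheses give
$$|\mu z\,q\cdot H_{pz}|\le\big(1-\tfrac1{2L}\big)(A_1+A_2),\qquad z|q|^2\le LA_1,$$
$$z|H_{pp}q+H_{pz}\mu|^2\le\big(\sqrt{LA_1}+2\sqrt{LA_2}\big)^2\le5L(A_1+A_2).$$
By the first inequality, $\cD$ is at least the average of $(A_1+A_2)/(2L)$. The average of $H_{pp}q+H_{pz}\mu$ is $\hat b$, and the average of $1/z$ is at most $1/n$. Using the Cauchy-Schwarz inequality for the second bound, we get
$$\tfrac12(z_1+z_2)|q|^2\le2L^2\cD,\qquad n|\hat b|^2\le10L^2\cD .$$
Since $\mu^2\le2h(z_1+z_2)$ and $|\bar p|^2\le\Pi/2$,
$$|\theta\mu\,\bar p\cdot q|\le2L|\theta|\sqrt{h\,\Pi\,\cD}\le\tfrac12\cD+2L^2\theta^2h\,\Pi .$$
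With $\kappa=2L^2\theta^2$, the left side of (\ref{crit}) is thus at least $(\frac12-20L^4C_*\theta^2)\cD$. It suffices to take $\theta_0=\min\{1/(2L),1/(7L^2\sqrt{C_*})\}$.
\end{proof}

\begin{rem}\label{never}
If $\theta\ne0$, no Hamiltonian covered by Corollary~\ref{cor} satisfies (\ref{tzb}). To see this, fix $x$ and $p\ne0$, and put $s=\log z$. Condition (\ref{tzb}) would give $|\partial_sH_p+\theta p|^2\le-4L\,\partial_sH$. Both $H$ and $H_p$ are bounded in $s$. The integral of the right side over $[0,S]$ therefore stays bounded as $S\to\infty$, while by Jensen's inequality that of the left side tends to infinity.
\end{rem}

\section{Illustration}\label{illus}

\begin{example}[Crowd aversion at the final time]
In (\ref{cost}), take $\delta>0$, $f=0$ and $g(x,m)=g_0(x)+\Psi(m(x))$, with $\Psi$ bounded, continuous and nondecreasing. Suppose that $\osc g_0+\sup\Psi-\inf\Psi<\delta$. By Theorem~\ref{sharp} and Proposition~\ref{size}, there is at most one smooth solution for every $\sigma>0$ and $T>0$, however steep $g_0$ and $\Psi$ are.
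\end{example}

\begin{example}[Congestion]
The Hamiltonian $H=\frac12\big(1+\frac1{1+z}\big)|p|^2$ makes motion more expensive in crowded regions. It satisfies the conditions of Corollary~\ref{cor} for every $L\ge2$, and so does $H=|p|^2/2$. With monotone couplings bounded by $L$, uniqueness holds on all horizons for $|\theta|\le\theta_0(L,d)$.
\end{example}

\section{Concluding remarks}\label{concl}

For quadratic control cost, monotonicity guarantees uniqueness for spreads below $R^*(\theta)$ and for no larger range. For the class of Corollary~\ref{cor}, uniqueness persists under a fixed amount of risk sensitivity on all horizons.

Several questions remain. We have not treated existence, or spread exactly equal to $R^*(\theta)$. The coupling (\ref{gform}) is nonlocal, so the threshold for local couplings alone could be larger. The constant $\theta_0$ is not claimed to be optimal.

\appendix

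\subsection{Proof of Theorem~\ref{sharp}(ii)}

We show that monotonicity of the best response for terminal costs with values in $(0,R)$ forces $R\le R^*(\theta)$. Throughout, $f=0$.

Put $\Gamma(s)=(1-e^{-as})/a$, or $\Gamma(s)=s$ if $a=0$. For a smooth terminal cost $\xi$, the solution of (\ref{hjb}) when time $\tau$ remains is
$$v^\xi(\tau,\cdot)=\Gamma^{-1}\big(S_\tau\Gamma(\xi)\big).$$
We write $\EE^\xi$ for the corresponding expectation and $X$ for the terminal position. We use the standard bounds $\|\nabla^iS_\tau u\|_\infty\le C\tau^{-i/2}e^{-\tau}\|u\|_\infty$ for $i=1,2$, and $\|\nabla S_\tau u\|_\infty\le Ce^{-\tau}\|u\|_{C^1}$.

\smallskip
\emph{Step 1: Reduction.} Consider the property
\begin{equation}\label{mono}
\EE^{\xi_2}[(\xi_2-\xi_1)(X)]\le\EE^{\xi_1}[(\xi_2-\xi_1)(X)]\quad\text{for all smooth }\xi_1,\xi_2:\TT^d\to(0,R).
\end{equation}
Suppose it fails for some $\xi_1,\xi_2$. Put $\xi=\xi_1$, $\eta=\xi_2-\xi_1$ and $s_i=\EE^{\xi_i}\eta(X)$, so that $s_1<s_2$. Choose a smooth nondecreasing $\chi:\RR\to[0,1]$ with $\chi(s_1)=0$ and $\chi(s_2)=1$. Then (\ref{gform}) is monotone and takes values in $(0,R)$. The best responses to $\xi_1$ and $\xi_2$ give two different smooth solutions. It therefore suffices to assume (\ref{mono}) and prove that $R\le R^*(\theta)$.

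\smallskip
\emph{Step 2: Separation of scales.} For a smooth function $G$ on any torus, let $\cV(G)=\Gamma^{-1}(\int\Gamma(G))$. Note that $\cV(G+c)=\cV(G)+c$ for constants $c$.

For $\varphi\in C^\infty(\TT)$, define the \emph{infinite-horizon problem} as follows. Take stationary Brownian motion on $\TT$, indexed by $t\le0$, and give it the drift $-\partial_xv^\varphi(-t,\cdot)$ by a Girsanov transformation. Let $\langle k\rangle_\varphi$ be the expectation of $k(X)$, where $X$ is the position at time $0$.

If $\varphi$ depends smoothly on parameters, the drift and all its parameter derivatives are $O(e^t)$, locally uniformly in the parameters. So the Girsanov density is well defined, and $\langle k\rangle_\varphi$ is smooth along smooth families $(\varphi,k)$. Proposition~\ref{var} holds with the same proof, with integrals starting at $-\infty$ and $V_{-\infty}=\cV(\varphi)$.

By Pinsker's inequality, the same problem with horizon $s\ge1$ and uniform initial law has a terminal law within $Ce^{-s}$ of this one in total variation. Here $C$ is uniform over all $\varphi$ with values in $(0,R)$. We call this the \emph{truncation bound}.

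\begin{lem}\label{scales}
Let $G,K\in C^\infty(\TT^d\times\TT)$ with $0<G<R$. For positive integers $j$, put
$$\xi_j(x)=G(x,jx^1),\qquad\varphi(x)=\cV(G(x,\cdot)),\qquad\tilde K(x)=\langle K(x,\cdot)\rangle_{G(x,\cdot)},$$
where $x^1$ is the first coordinate. Then
$$\lim_{j\to\infty}\EE^{\xi_j}K(X,jX^1)=\EE^\varphi\tilde K(X).$$
This holds for any finite horizon and smooth initial density, and also for the infinite-horizon problem on $\TT$.
\end{lem}

\begin{proof}
By the truncation bound, it is enough to treat a finite horizon $T$. The function $\Gamma(G(x,z))-\Gamma(\varphi(x))$ has mean zero in $z$, so it equals $\partial_zA$ for a smooth periodic $A$. Thus
$$\Gamma(\xi_j)-\Gamma(\varphi)=j^{-1}\partial_{x^1}[A(x,jx^1)]-j^{-1}(\partial_{x^1}A)(x,jx^1).$$
Applying $S_\tau$ gives a function bounded by $Cj^{-1}(1+\tau^{-1/2})$, whose gradient is bounded by $C/(j\tau)$. Now $\nabla v^\xi=\nabla S_\tau\Gamma(\xi)/(1-aS_\tau\Gamma(\xi))$, and the denominator equals $S_\tau e^{-a\xi}$, which is bounded away from zero. Since also $|\nabla S_\tau\Gamma(\varphi)|\le Ce^{-\tau}$, we get
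$$|\nabla v^{\xi_j}(\tau,\cdot)-\nabla v^\varphi(\tau,\cdot)|\le C/(j\tau).$$
Fix $s\ge1$ and let $t_j=T-s/j^2$. We have $\int_{s/j^2}^\infty(j\tau)^{-2}d\tau=1/s$. By Girsanov's theorem and Pinsker's inequality, the laws at time $t_j$ for the costs $\xi_j$ and $\varphi$ differ by at most $Cs^{-1/2}$ in total variation. The second of these laws converges in total variation to the law of $X$ under $\EE^\varphi$.

Next consider the interval $[t_j,T]$. For $0\le u\le s$ and a standard Brownian motion $B$,
$$\Gamma\big(v^{\xi_j}(u/j^2,x)\big)=\EE\,\Gamma\big(G(x+B_u/j,\;jx^1+B^1_u)\big).$$
Differentiation gives, uniformly in $x$ and $u\le s$,
$$j^{-1}\partial_{x^1}v^{\xi_j}(u/j^2,x)=\partial_zv^{G(x,\cdot)}(u,jx^1)+O(1/j),\qquad|\nabla v^{\xi_j}|\le Cj.$$
Start the process from $x$ at time $t_j$. Its maximal displacement up to time $T$ has expectation $O(1/j)$. After time is multiplied by $j^2$, the process $jX^1_t$ solves the optimal equation on $\TT$ for the cost $G(x,\cdot)$, up to a drift error of expected size $O(1/j)$.

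By Gronwall's inequality, the conditional expectation of $K(X,jX^1)$ is therefore $K_s(x,jx^1)+O(1/j)$, with a constant depending on $s$. Here $K_s(x,z)$ is the expectation of $K(x,\cdot)$ for the problem on $\TT$ with cost $G(x,\cdot)$, horizon $s$ and starting point $z$. It is continuous in $(x,z)$.

As $j\to\infty$, $K_s(x,jx^1)$ converges weak-$*$ in $L^\infty$ to $\int K_s(x,z)dz$. By the truncation bound, this integral is within $Ce^{-s}$ of $\tilde K(x)$. Letting $j\to\infty$ and then $s\to\infty$ proves the lemma.
\end{proof}

A \emph{pair} consists of $G,K\in C^\infty(\TT^n)$ with $0<G<R$, for some $n\ge1$. For $n\ge2$, let $G_x,K_x$ be the functions obtained by fixing the first variable at $x$, and define recursively
\begin{equation}\label{rec}
\langle K\rangle_G=\big\langle x\mapsto\langle K_x\rangle_{G_x}\big\rangle_\varphi,\qquad\varphi(x)=\cV(G_x).
\end{equation}
Note that $\cV(\varphi)=\cV(G)$, and that appending unused variables changes neither $\cV(G)$ nor $\langle K\rangle_G$. We claim that, for all $n$ and all smooth $G,\tilde G:\TT^n\to(0,R)$,
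\begin{equation}\label{monon}
\langle\tilde G-G\rangle_{\tilde G}\le\langle\tilde G-G\rangle_G .
\end{equation}
For $n=1$, apply (\ref{mono}) to $G(jx^1)$ and $\tilde G(jx^1)$, and use Lemma~\ref{scales}.

For the induction step, take a pair $(G,K)$ on $\TT^{n+1}$ and form the pair $G_j=G(x,jx,\cdot)$, $K_j=K(x,jx,\cdot)$ on $\TT^n$. Apply the infinite-horizon case of Lemma~\ref{scales} to the functions $\cV(G(x,z,\cdot))$ and $\langle K(x,z,\cdot)\rangle_{G(x,z,\cdot)}$ of $(x,z)$. For $n=1$ these are just $G$ and $K$. We obtain $\langle K_j\rangle_{G_j}\to\langle K\rangle_G$. So (\ref{monon}) passes from $n$ to $n+1$.

\smallskip
\emph{Step 3: The Bellman function.} For a pair $(G,K)$, define, with derivatives taken at $\lambda=0$,
$$Q=-\frac d{d\lambda}\langle K\rangle_{G+\lambda K},\qquad\omega=\frac d{d\lambda}\cV(G+\lambda K),\qquad\ell=\langle K\rangle_G-\omega .$$
By (\ref{monon}), $Q\ge0$. The quantities $Q$ and $\ell$ are homogeneous in $K$ of degrees two and one. Neither changes when a constant is added to $G$ or to $K$.

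For a pair $(\varphi,k)$ on $\TT$, let $\EE$ refer to the infinite-horizon problem with cost $\varphi$. Let $N=\int_{-\infty}^0q\,dB$, where $q$ is associated with the variation $\varphi+\lambda k$. Proposition~\ref{var} gives
\begin{equation}\label{one}
Q(\varphi,k)=\EE[k(X)N],\qquad k(X)=\omega(\varphi,k)+N-\theta\int_{-\infty}^0pq\,dt .
\end{equation}
For a pair $(G,K)$ with $n\ge2$, let $\varphi(x)$, $k(x)$, $Q_x$, $\ell_x$ be the values of $\cV$, $\omega$, $Q$, $\ell$ for $(G_x,K_x)$. Then $\langle K_x\rangle_{G_x}=k(x)+\ell_x$ and $\omega(G,K)=\omega(\varphi,k)$. Differentiating (\ref{rec}) and using (\ref{score}), we get
\begin{equation}\label{chain}
Q(G,K)=Q(\varphi,k)+\EE[Q_X+N\ell_X],\qquad\ell(G,K)=\ell(\varphi,k)+\EE\,\ell_X .
\end{equation}

Call a pair \emph{normalized} if $\omega=0$ and $\ell=-2Q$. For $0<V<R$, set
$$\beta(V)=\sup\{Q(G,K):(G,K)\text{ normalized},\ \cV(G)=V\}.$$
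The pair $(V,0)$ shows that $\beta\ge0$. We claim that
\begin{equation}\label{beta}
\beta\le1,\qquad(Q+\ell)(G,K)\ge-\beta(\cV(G))\quad\text{for every pair}.
\end{equation}
Let $\zeta(x)=\sqrt2\cos2\pi x$. Take a pair $(G,K)$, and subtract a constant from $K$ so that $\omega=0$. For $t\in\RR$, consider the pair with one more variable whose sections are $\big(G,\zeta(x)(1+tK)\big)$. For this pair $\varphi$ is constant and $k=\zeta$, so $X$ is uniform and $N=\zeta(X)$. Its $Q$ is nonnegative, so (\ref{chain}) gives
$$1+t\,\ell(G,K)+t^2Q(G,K)\ge0\qquad\text{for all }t.$$
Hence $\ell^2\le4Q$. For normalized pairs this means $Q\le1$. If $Q=0$, then $\ell=0$ and the second part of (\ref{beta}) is clear. If $Q>0$, multiplying $K$ by $-\ell/(2Q)$ yields a normalized pair, and so $\beta(\cV(G))\ge\ell^2/(4Q)\ge-(Q+\ell)$.

\smallskip
\emph{Step 4: Dynamic programming.} Fix $r\in\RR$ and $\varepsilon>0$, and put
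$$\varphi=V+\varepsilon\zeta-\cV(\varepsilon\zeta),\qquad k=\varepsilon r\zeta,\qquad U=\varphi(X)-V .$$
Then $\cV(\varphi)=V$. Neither the law of $(X,U,N)$ nor $(Q+\ell)(\varphi,k)$ depends on $V$. We claim that, whenever $0<\varphi<R$,
\begin{equation}\label{dpp}
\EE\Big[\beta(V+U)\big((1+N)^2-(N-k(X))^2\big)\Big]\le\beta(V)+(Q+\ell)(\varphi,k).
\end{equation}

If $(G,K)$ is normalized, then $(G+u-\cV(G),K)$ is a normalized pair with the same $Q$, for all $u$ in an open interval $J$ containing $\cV(G)$. Thus $\beta$ is the supremum of the lower semicontinuous functions $Q(G,K)1_J$. By the Lindel\"of property, countably many of them suffice. By dominated convergence, it is enough to prove (\ref{dpp}) with $\beta$ on the left replaced by the maximum $\beta_*$ of finitely many of these functions. We may assume that the corresponding pairs have the same number of variables.

Apart from finitely many points, $\{\beta_*>0\}$ is a finite union of disjoint open intervals, on each of which $\beta_*$ is attained by the translates of a single pair $(G,K)$. On each interval choose smooth compactly supported functions $\chi,\tilde\chi$ with values in $[0,1]$ and $\tilde\chi=1$ on the support of $\chi$. Set
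$$G^u=\Gamma^{-1}\Big(\tilde\chi(u)\,\Gamma\big(G+u-\cV(G)\big)+(1-\tilde\chi(u))\,\Gamma(u)\Big),\qquad K^u=\chi(u)K .$$
For all other $u\in(0,R)$, set $\chi(u)=0$, $G^u\equiv u$ and $K^u=0$. This is a smooth family of pairs, with
$$\cV(G^u)=u,\qquad\omega=0,\qquad Q=\chi(u)^2\beta_*(u),\qquad\ell=-2\chi(u)\beta_*(u).$$

Apply (\ref{chain}) and (\ref{beta}) to the pair with sections $G^{\varphi(x)}$ and $k(x)+(1+k(x))K^{\varphi(x)}$. Then let $\chi$ increase to $1$ on each interval. The law of $\varphi(X)$ has no atoms, because $X$ has a density. In the limit we obtain
$$-\beta(V)\le(Q+\ell)(\varphi,k)+\EE\Big[\beta_*(V+U)\big((1+k(X))^2-2(1+k(X))(1+N)\big)\Big].$$
Completing the square proves the claim.

\smallskip
\emph{Step 5: Construction of a profile.} Fix a small $\iota>0$, and let $\tilde\beta$ be the convolution of $\beta$ with a smooth probability density supported in $[-\iota,\iota]$. Inequality (\ref{dpp}) is affine in $\beta$ and its coefficients do not depend on $V$. So it holds for $\tilde\beta$ at each $V\in(\iota,R-\iota)$, for all small $\varepsilon$.

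We expand in $\varepsilon$. The function $\partial_xv^\varphi$ is smooth in $\varepsilon$ and vanishes at $\varepsilon=0$. Its variation in the direction $k$ is $r\varepsilon$ times its $\varepsilon$-derivative. Hence $p_t=O(\varepsilon e^t)$ and $q_t=rp_t+O(\varepsilon^2e^t)$. Since $\int\zeta=0$, both $\cV(\varepsilon\zeta)$ and $\omega(\varphi,k)$ are $O(\varepsilon^2)$. By (\ref{VY}) and (\ref{one}), we have the uniform expansions
$$U=\varepsilon\zeta(X)+O(\varepsilon^2),\qquad\int p\,dB=U+O(\varepsilon^2),\qquad N=k(X)+O(\varepsilon^2).$$
By Pinsker's inequality, the law of $X$ is within $O(\varepsilon)$ of the uniform law. Up to errors $O(\varepsilon^3)$, it follows that
$$\EE U^2=\EE\!\int p^2dt=\varepsilon^2,\qquad\EE[UN]=r\varepsilon^2,\qquad\EE N^2=Q(\varphi,k)=r^2\varepsilon^2.$$
Using (\ref{VY}) and (\ref{one}) again, to the same accuracy,
$$\EE U=-\tfrac{1+\theta}2\varepsilon^2,\qquad\EE N=0,\qquad\ell(\varphi,k)=-\theta r\varepsilon^2 .$$
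Insert these into (\ref{dpp}) for $\tilde\beta$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$r^2\tilde\beta+\big(2r-\tfrac{1+\theta}2\big)\tilde\beta'+\tfrac12\tilde\beta''\le r^2-\theta r .$$
So $y=1-\tilde\beta$ takes values in $[0,1]$ and satisfies
$$yr^2+(2y'-\theta)r+\tfrac12\big(y''-(1+\theta)y'\big)\ge0\qquad\text{on }(\iota,R-\iota),\text{ for all }r\in\RR.$$
At a zero of $y$ we would have $y'=0$, and the left side would be a nonconstant affine function of $r$, since $\theta\neq0$. This is impossible, so $y>0$. The discriminant condition is then exactly (\ref{profile}). Hence $R-2\iota\le R^*(\theta)$, and letting $\iota\to0$ finishes the proof.\qed

\subsection{Proof of Proposition~\ref{key}}

The positive constants $c$ and $C$ depend only on $M$ and $d$. Put $\mathcal A=\partial_t+\frac12\Delta$. By (G$_M$),
\begin{equation}\label{Av}
M^{-1}|\nabla v_i|^2-M\le\mathcal Av_i\le M(1+|\nabla v_i|^2),\qquad|b_i|\le2M\sqrt\Pi .
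\end{equation}

\emph{Step 1: Oscillation of the value functions.} We use the interpolation argument familiar from Moser's Harnack inequality. Let $u=e^{-2Mv_i}$ and $\gamma=M^{-2}\in(0,1]$. By (\ref{Av}), $\mathcal Au\ge-2M^2u$ and $\mathcal A(u^\gamma)\le2u^\gamma$. The kernel of $S_1$ is bounded above and below by positive constants. For $t\le T-1$, comparison therefore gives
\begin{align*}
\max u(t)&\le C\int u(t+1)\le C\big(\max u(t+1)\big)^{1-\gamma}\int u^\gamma(t+1)\\
&\le C\big(\max u(t+1)\big)^{1-\gamma}\big(\min u(t)\big)^\gamma ,
\end{align*}
as well as $\min u(t)\ge c\min u(t+1)$. Taking logarithms,
$$\osc v_i(t)\le C+(1-\gamma)\osc v_i(t+1).$$
By the maximum principle, for $t\le t'\le t+1$ we have
$$\min v_i(t')-M\le v_i(t,\cdot)\le\max v_i(t')+M.$$
Since $|g|\le M$, iteration gives $\osc v_i(t)\le C$ for all $t$. So on any time interval $J\subset[0,T]$ of length at most one, we may subtract constants to arrange that $0\le v_i\le C$.

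\smallskip
\emph{Step 2: A weight.} Let $s$ be the left endpoint of such an interval $J$, and put
$$W=M(v_1+v_2)+(2M^2+1)(t-s).$$
Then $0\le W\le C$, $|\nabla W|\le C\sqrt\Pi$ and $\mathcal AW\ge\Pi$. Let $\Lambda=16M^2$ and $\psi=C_1-(2/\Lambda)e^{\Lambda W}$, with $C_1=C_1(M,d)$ large enough that $\psi\ge0$. Then $|\nabla\psi|\le C\sqrt\Pi$, and
\begin{equation}\label{psi}
\mathcal A\psi+4M\sqrt\Pi\,|\nabla\psi|=-2e^{\Lambda W}\Big(\mathcal AW+\frac\Lambda2|\nabla W|^2-4M\sqrt\Pi\,|\nabla W|\Big)\le-\Pi .
\end{equation}

\emph{Step 3: The estimate on one interval.} Let $\bar b=(b_1+b_2)/2$ and $\rho=\log(m_1/m_2)$. The two FPK equations give
$$\partial_tn-\tfrac12\Delta n-\dv(n\bar b)=n\big(\tfrac18|\nabla\rho|^2+\tfrac14\hat b\cdot\nabla\rho\big)\ge-\tfrac18n|\hat b|^2 .$$
Since $h=m_1+m_2-2n$, it follows that
$$\partial_th-\tfrac12\Delta h-\dv(h\bar b)\le\tfrac12\dv(\mu\hat b)+\tfrac14n|\hat b|^2 .$$
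Multiply by $\psi$ and integrate in $x$. We have $\mu^2=h(h+4n)$, so $|\mu|\le h+2\sqrt{hn}$. Also $|\bar b|+|\hat b|/2\le4M\sqrt\Pi$. Using (\ref{psi}), we obtain
$$\frac d{dt}\int\psi h\le\int\Big(-h\,\Pi+\sqrt{hn}\,|\hat b||\nabla\psi|+Cn|\hat b|^2\Big)\le-\frac12\int h\,\Pi+C\int n|\hat b|^2 .$$
With $E(t)=(\int h(t,x)dx)^{1/2}$, this gives
\begin{equation}\label{block}
\int_J\!\int h\,\Pi\le CE(s)^2+C\int_J\!\int n|\hat b|^2 .
\end{equation}

\emph{Step 4: Loss of memory.} Suppose that $J=[s,s+1]$. Let $b_*=(m_1b_1+m_2b_2)/(m_1+m_2)$, and let $P(x,\cdot)$ be the transition kernel over $J$ of the diffusion with drift $-b_*$. The relative entropy of Wiener measure started at $x$, with respect to the law of this diffusion started at $x$, is
$$\tfrac12\EE\int_J|b_*|^2dt\le2M^2\,\EE\int_J\mathcal AW\,dt\le C,$$
where the expectations are taken under Wiener measure.

A set $A$ of Lebesgue measure at least $1/2$ has heat kernel probability at least $c$ at time one. The entropy bound then gives $c\log(1/P(x,A))-\log2\le C$. Hence $P(x,A)\ge c_1$ for all $x$, with $c_1=c_1(M,d)\in(0,1)$. Applying this to a set or to its complement,
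$$\sup_{x,x',A}|P(x,A)-P(x',A)|\le1-c_1 .$$
A Markov kernel with this property contracts every $f$-divergence between probability measures by the factor $1-c_1$ (see \cite{DLM} and \cite{PW}). This applies to the squared Hellinger distance. So the densities $\tilde m_i=m_i(s)P$ satisfy
$$\|\sqrt{\tilde m_1}-\sqrt{\tilde m_2}\|_2\le\sqrt{1-c_1}\,E(s).$$

The squared Hellinger distance is at most the relative entropy, and
$$m_i|b_i-b_*|^2\le\frac{m_1m_2}{m_1+m_2}|\hat b|^2\le\tfrac12n|\hat b|^2.$$
Girsanov's theorem therefore gives
$$\big\|\sqrt{m_i(s+1)}-\sqrt{\tilde m_i}\big\|_2^2\le\frac12\int_J\!\int m_i|b_i-b_*|^2\le\frac14\int_J\!\int n|\hat b|^2 .$$
By the triangle inequality,
$$E(s+1)\le\sqrt{1-c_1}\,E(s)+\Big(\int_J\!\int n|\hat b|^2\Big)^{1/2}.$$
Since $E(0)=0$, Young's convolution inequality yields
$$\sum_{s=0}^{\lfloor T\rfloor}E(s)^2\le C\int_0^T\!\!\int n|\hat b|^2.$$
Summing (\ref{block}) over the intervals $[s,s+1]\cap[0,T]$, $s=0,\dots,\lfloor T\rfloor$, proves the proposition.\qed

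\end{document}
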